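# ARMOP: Additional sampling with step reversal, and the sample sizes needed for common descent in multi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite sum multi-objective problems and ask how small the samples can be if the expected step must not be an ascent direction for any true objective. We give an additional sampling method that accepts, rejects or reverses a candidate step, meets this requirement exactly, and converges almost surely. Suppose that the sample size may exceed $b_m$ with probability at most $e^{-m}$. We prove that descent at all non-critical points, uniformly in the size of the data set, is possible if and only if $\sum_m (mb_m)^{-1/2}<\infty$. In particular, the tail $\exp(-b/\log^\beta b)$ is attainable precisely when $\beta>2$. We also give nearly matching bounds on the descent that each tail permits. When the full sample is forbidden outright, we determine the points at which descent is possible: two samples per objective reach the same points as all but one, and a single sample reaches none.

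## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x):=(f^1(x),\dots,f^q(x))^T,\qquad f^i(x)=\frac1N\sum_{j=1}^N f^i_j(x),\tag{1}$$

with $q\ge2$, $N\ge3$ and smooth, possibly nonconvex $f^i_j$. In machine learning, $f^i_j$ is the loss of task $i$ on its $j$-th example, and the main cost of a step is the number of examples it reads.

A point is Pareto critical if no direction decreases all objectives to first order. These points are the zeros of the marginal function $\omega$ [2]. For a single objective, one sampled gradient gives a step whose mean is a descent direction. For several objectives the sampled steepest descent direction is biased [3], and its mean can be an ascent direction for all of them [4].

Several remedies are known. The samples may grow with the iteration counter [3, 5], or full gradients may be computed periodically [6]. Yang [7] obtains common descent in expectation by keeping the mean squared gradient errors of order $\omega^2$, which generally forces the samples to grow near critical points. Gradient tracking [8] and double sampling [9, 10] work with small batches, but control conflicts between objectives only approximately or asymptotically.

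The method ASMOP of Krklec Jerinkić, Rutešić and Trombini [1] uses additional sampling. A trust region step is computed from one sample and tested on a small independent one, drawn separately for each objective. A failed test enlarges the samples. Either some objective is subsampled forever (the mini-batch scenario), or all objectives reach the full sample. The test can be wrong, and the mini-batch analysis in [1] controls an auxiliary function rather than the objectives themselves. This suggests the following question.

*Can the errors of the additional sample be made to cancel, so that the expected step is never an ascent direction for a true objective? If so, how rarely can one get away with drawing a large sample?*

We answer it with three results.

1. The errors cancel exactly if the test is also allowed to **reverse** the step. The resulting method stays in the trust region and satisfies $\omega(x_k)\to0$ almost surely. For any $\beta>2$, its largest sample in the first $k$ iterations can be kept at $O(\log k\,(\log\log k)^\beta)$, regardless of $N$ (Theorems 1 and 2).
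2. The constraints $P(\text{sample size}>b_m)\le e^{-m}$ are compatible with descent that is uniform in $N$ if and only if $\sum_m(mb_m)^{-1/2}<\infty$. The lower bound covers every adaptive way of sampling a step, and it nearly matches the descent achieved by our method (Theorem 3 and Corollary 1).
3. Without a bound on the gradients, objectives that are never fully sampled permit descent exactly at those non-critical points where none of their gradients lies in the span of the other gradients. Two samples for each such objective suffice there, and one does not (Theorem 4). For gradients of norm at most one, the critical sample size for descent wherever $\omega\ge w$ is $N/(1+w)$ (Theorem 5).

The closest earlier results come from simulation. Randomized telescoping removes bias [11], usually with unbounded weights and polynomial tails. Bernoulli factories [12] have bounded outputs. For them, exponential tails correspond to real analytic functions [13], and polynomial tails to Hölder classes [14]. Our problem leads to a function that vanishes on an interval, so [13] already points to an obstruction for exponential tails. Beurling's quasi-analyticity theorem (see [15, Section 6.1]) extends this obstruction to the tails $\exp(-b/\log^\beta b)$ with $\beta\le1$. We show that the true boundary is $\beta=2$. We have not seen this criterion, or the characterization in item 3, in the literature.

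Our construction combines telescoping [11] with the permutation argument of Vapnik and Chervonenkis [16]. Related conditional expectations appear in [13, 17]. For bounded samples we use the symmetrization of Minsky and Papert [18], double sampling [9, 10], and the exchange of expectation with determinants, used for another purpose in [19].

Section 2 fixes the model and Section 3 states the algorithm. Its convergence is analyzed in Section 4. Section 5 gives the limits on the sample size, and Section 6 concludes.

## 2 Preliminaries

Fix a point $x$. We call $g=(g^i_j)$, where $g^i_j=\nabla f^i_j(x)$, an *array*, and write $g^i=\frac1N\sum_jg^i_j$. Let $\mathcal G$ be the set of arrays whose entries all have norm at most one. The marginal function is

$$\omega(g)=\max_{\|d\|\le1}\ \min_{i}\ \big(-\langle g^i,d\rangle\big).\tag{2}$$

We also denote it by $\omega(x)$. Replacing each $g^i$ in (2) by a sample average gives the approximate marginal problem used in [1].

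**Definition 1.** A *rule* is a randomized procedure that knows $n,q,N$, reads entries of $g$ adaptively, stops almost surely, and returns an integrable vector $V\in\mathbb R^n$. Its *sample size* $B$ is the largest number of reads spent on one objective. Its *descent rates* are

$$r^i(g)=-\langle g^i,\mathbb EV\rangle,\qquad i=1,\dots,q.$$

The rule is *conflict-free* on a set of arrays if all $r^i\ge0$ on that set. It *descends* at $g$ if all $r^i(g)>0$.

Every array is realized by the quadratics $f^i_j(y)=\langle g^i_j,y-x\rangle+\frac12\|y-x\|^2$. Our lower bounds therefore remain valid if a read reveals the whole function $f^i_j$, including its values at trial points.

**Lemma 1.** Suppose that a rule is conflict-free at $g$ and that $\sum_i\lambda_ig^i=0$ with all $\lambda_i\ge0$. Then $r^i(g)=0$ whenever $\lambda_i>0$.

*Proof.* The nonnegative numbers $\lambda_ir^i(g)$ sum to zero. ∎

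A *budget* is a sequence of positive integers $b_1\le b_2\le\cdots$.

**Definition 2.** A rule is *admissible* if it is conflict-free on $\mathcal G$ and, for every $g\in\mathcal G$,

$$\|V\|\le1\qquad\text{and}\qquad P(B>b_m)\le e^{-m}\quad\text{for all } m\ge1.\tag{3}$$

For $0<w<1$, the *optimal gain* is

$$\Psi_N(w)=\sup_{\text{admissible rules}}\ \inf_{g\in\mathcal G,\ \omega(g)\ge w}\ \frac{\min_i r^i(g)}{\omega(g)},\qquad \Psi(w)=\inf_N\Psi_N(w).$$

The bound $\|V\|\le1$ is the trust region constraint. By (2) we have $0\le\Psi_N\le1$, so the gain is the guaranteed fraction of the steepest common descent.

The budget enters our estimates through

$$s_l=\min\Big\{1,\sqrt{l/b_l}\Big\},\qquad S(m)=s_m+s_{2m}+s_{4m}+\cdots.\tag{4}$$

By Cauchy's condensation test, $S(m)$ is finite for one $m$, and then for all $m$, if and only if

$$\sum_{m=1}^\infty\frac1{\sqrt{m\,b_m}}<\infty.\tag{5}$$

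In that case $S(2^a)\to0$ as $a\to\infty$.

We use two concentration bounds. Let $\bar Y$ be the mean of $D$ independent variables in $[-1,1]$, or of $D$ numbers drawn without replacement from a list in $[-1,1]$. Hoeffding's inequality [20] states that

$$P(\bar Y-\mathbb E\bar Y\ge u)\le e^{-Du^2/2},\qquad u\geq 0.\tag{6}$$

Let $\hat g$ be the mean of $D$ i.i.d. vectors of norm at most one. Since $\mathbb E\|\hat g-\mathbb E\hat g\|\le D^{-1/2}$, the bounded differences inequality [21] gives

$$P\big(\|\hat g-\mathbb E\hat g\|>(1+u)/\sqrt D\big)\le e^{-u^2/2},\qquad u\geq 0.\tag{7}$$

## 3 Algorithm

We now describe Additional sampling with Reversal for Multi-Objective Problems (ARMOP). Imagine testing a candidate direction on longer and longer additional samples, with thresholds that decrease to zero. A direction that passes every test is not an ascent direction for any objective. This infinite procedure cannot be run, but its acceptance probability equals

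$$P(\text{the first test is passed})-\sum_{\text{later tests}}P(\text{this test is the first to fail}).$$

The algorithm samples one term of this series. The first term is realized by taking the step, and the negative terms by taking the opposite step.

For $l,m\ge1$ and $a\ge0$, put

$$D_l=\lfloor b_l/2\rfloor,\qquad p_{m,a}=2^{-a-1}\exp(-2^am).$$

**Algorithm 1.** *(ARMOP)*

**Step 0.** *Initialization.* Choose $x_0$, a budget satisfying (5), and deterministic radii $\delta_k>0$. Set $k=0$.

**Step 1.** *Sample size.* Draw the pair $(m,a)$ with probability $p_{m,a}$. With the remaining probability, or if $S(m)\ge1$, set $V_k=0$ and go to Step 5. Otherwise set $\bar l=2^am$.

**Step 2.** *Candidate direction.* For each $i$, draw $D_m$ indices uniformly with replacement. Let $d$ solve the corresponding approximate marginal problem at $x_k$.

**Step 3.** *Additional sampling.* Independently for each $i$, draw a new list $\mathcal D^i_k$ of $D_{\bar l}$ indices, uniformly with replacement. Record the slopes $-\langle\nabla f^i_j(x_k),d\rangle$ for $j\in\mathcal D^i_k$. For $l=m,2m,4m,\dots,\bar l$, say that *test $l$ is passed* if, in each list, the mean of the first $D_l$ slopes exceeds $5S(l)$.

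**Step 4.** *Decision.*

- If $a=0$, set $V_k=d$ when test $m$ is passed, and $V_k=0$ otherwise.
- If $a\ge1$, let $\pi$ be the probability that test $\bar l$ is the first to fail when the recorded lists are reordered independently and uniformly at random. Set $V_k=-d$ with probability $\pi\,p_{m,0}/p_{m,a}$, and $V_k=0$ otherwise.

**Step 5.** *Update.* Set $x_{k+1}=x_k+\delta_kV_k$, increase $k$ by one and return to Step 1.

Reversal is essential to this scheme. Suppose that a test on $\mathcal G$ can only accept or reject a given unit direction, and never accepts an ascent direction. Before accepting, it must read at least half of every objective, because all unread slopes could equal $-1$.

Computing $\pi$ requires no further reads. To make it efficient, one may first round each slope independently to $\pm1$, preserving its mean. The proofs below are unaffected. When test $\bar l$ fails, $\pi$ is a product of $q$ probabilities, and each then follows from a recursion over partial sums in $O(D_{\bar l}^2)$ arithmetic operations.

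## 4 Convergence analysis

**Assumption 1.** For all $i,j,x$ we have $\|\nabla f^i_j(x)\|\le1$.

Any known uniform bound on the gradients reduces to this one by scaling. We first study Steps 1–4 as a rule on $\mathcal G$.

If $S(m)<1$, then every $l\in\{m,2m,4m,\dots\}$ satisfies $b_l>l$ and $s_l^2=l/b_l$. Hence $D_l\ge b_l/3$, and

$$D_ls_l^2\ge l/3.\tag{8}$$

**Lemma 2.** Suppose that Assumption 1 holds. Then Steps 1 and 4 are well defined, and the rule satisfies (3).

*Proof.* The pairs with $2^am=l$ have total mass at most $e^{-l}$. So the total mass in Step 1 is less than one. Each objective is read $D_m+D_{\bar l}\le b_{\bar l}$ times. Thus $B>b_l$ implies $\bar l>l$, an event of probability at most $\sum_{l'>l}e^{-l'}<e^{-l}$. Clearly $\|V\|\le1$.

It remains to show that the reversal probability is at most one. The outcome of test $\bar l$ does not depend on the ordering, and $\pi=0$ if this test is passed. Otherwise, fix a list whose overall mean is at most $5S(\bar l)$, and put $l=\bar l/2$.

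To pass test $l$, the first $D_l$ entries of the reordered list must have mean greater than $5S(l)=5S(\bar l)+5s_l$. These entries form a sample without replacement. By (6) and (8),

$$\pi\le\exp(-25D_ls_l^2/2)\le\exp(-25\bar l/12)\le e^{-2\bar l}.$$

On the other hand, $p_{m,0}/p_{m,a}=2^ae^{\bar l-m}\le e^{2\bar l}$. ∎

For a fixed direction $d$, let $\mu^i(d)=-\langle g^i,d\rangle$. Let $\chi_m(d)$ be the probability that infinite lists of independently sampled slopes pass all the tests $m,2m,4m,\dots$.

**Lemma 3.** Suppose that Assumption 1 holds, and let $d_m$ be the random direction produced by Step 2 at level $m$. Then

$$r^i(g)=\frac12\sum_{m:\,S(m)<1}e^{-m}\,\mathbb E\big[\mu^i(d_m)\chi_m(d_m)\big].\tag{9}$$

Moreover, $\mu^i(d)\chi_m(d)\ge0$ for all $i$, all such $m$ and all $\|d\|\le1$.

*Proof.* Fix $m$ and $d$. Let $P_a$ be the probability that the tests $m,2m,\dots,2^am$ are all passed. Random reordering preserves the law of the lists, so $\mathbb E\pi=P_{a-1}-P_a$ for $a\ge1$. Summing over $a$, the expected coefficient of $d$ is

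$$p_{m,0}P_0-\sum_{a\ge1}p_{m,a}\frac{p_{m,0}}{p_{m,a}}(P_{a-1}-P_a)=p_{m,0}\lim_{a\to\infty}P_a=\tfrac12e^{-m}\chi_m(d).$$

Averaging over $d$ and summing over $m$ gives (9). All sums converge absolutely because $\|V\|\le1$.

Suppose that $\mu^i(d)<0$. The thresholds are positive, and $D_{2^am}\to\infty$ by (8). By the strong law of large numbers some test fails almost surely, so $\chi_m(d)=0$. ∎

**Theorem 1.** Suppose that Assumption 1 and (5) hold. Then Steps 1–4 form an admissible rule. For every $m\ge1$ and every $i$,

$$r^i(g)\ge\frac{e^{-m}}{16}\,\omega(g)\qquad\text{whenever}\qquad\omega(g)\ge18\sqrt{\log(2q)}\;S(m).$$

*Proof.* Admissibility follows from Lemmas 2 and 3. Put $\Lambda=\sqrt{\log(2q)}\ge\sqrt{\log4}$ and suppose that $\omega\ge18\Lambda S(m)$. Since $\omega\le1$, we have $S(m)<1$.

Apply (7) with $u=\sqrt2\Lambda$ and use (8). With probability at least $1/2$, all $q$ sample gradients in Step 2 have error at most

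$$\sqrt3\,(1+\sqrt2\Lambda)\,s_m\le4\Lambda S(m).$$

On this event the approximate marginal value is at least $\omega-4\Lambda S(m)$. Therefore, for every $i$,

$$\mu^i(d_m)\ge\omega-8\Lambda S(m)\ge\omega/2\ge9\Lambda S(m).$$

For $l=m,2m,4m,\dots$ the last quantity is at least $5S(l)+4\Lambda s_l$. Given such a direction, (6) and (8) show that test $l$ fails with probability at most

$$q\exp(-8\Lambda^2D_ls_l^2)\le q(2q)^{-2l}.$$

These bounds sum to less than $1/2$, so $\chi_m(d_m)\ge1/2$. The $m$-th term of (9) is thus at least $\frac12e^{-m}\cdot\frac12\cdot\frac\omega2\cdot\frac12$. All other terms are nonnegative. ∎

To pass from one step to the whole sequence we need smoothness.

**Assumption 2.** Each $f^i$ is bounded below and has an $L$-Lipschitz gradient. The radii satisfy $\sum_k\delta_k=\infty$ and $\Sigma:=\sum_k\delta_k^2<\infty$.

**Theorem 2.** Suppose that Assumptions 1–2 and (5) hold. Then ARMOP has the following properties.

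a) Almost surely, each sequence $f^i(x_k)$ converges and $\omega(x_k)\to0$.

b) For $0<\tau<1$, with probability at least $1-\tau$,
$$f^i(x_k)\le f^i(x_0)+\tfrac L2\Sigma+\sqrt{2\Sigma\log(q/\tau)}\qquad\text{for all } i \text{ and } k.$$

c) Almost surely, the sample size at iteration $k$ is at most $b_{\lceil2\log k\rceil}$ for all large $k$.

*Proof.* Let $r^i_k\ge0$ be the descent rates at $x_k$. By smoothness,

$$f^i(x_{k+1})\le f^i(x_k)-\delta_kr^i_k+\delta_kZ^i_k+\tfrac L2\delta_k^2,\qquad Z^i_k=\langle\nabla f^i(x_k),V_k\rangle+r^i_k.$$

Given the past, $Z^i_k$ has mean zero and lies in an interval of length two. The maximal Azuma–Hoeffding inequality bounds the probability that $\sup_K\sum_{k<K}\delta_kZ^i_k>u$ by $e^{-u^2/(2\Sigma)}$. A union bound over $i$ proves b).

The process $f^i(x_k)+\frac L2\sum_{k'\ge k}\delta_{k'}^2$ is a supermartingale bounded below. Hence $f^i(x_k)$ converges almost surely. Taking expectations and summing also gives $\sum_k\delta_kr^i_k<\infty$ almost surely.

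Fix $\varepsilon>0$. Since $S(2^a)\to0$, Theorem 1 bounds $r^1_k$ below by a positive constant on the set $I=\{k:\omega(x_k)\ge\varepsilon\}$. Thus $\sum_{k\in I}\delta_k<\infty$, and infinitely many indices lie outside $I$. For large $k$, let $\bar k\le k$ be the last index outside $I$. The function $\omega$ is $L$-Lipschitz by (2), so

$$\omega(x_k)\le\varepsilon+L\delta_{\bar k}+L\sum_{k'\in I,\ k'>\bar k}\delta_{k'}.$$

As $\bar k\to\infty$, we get $\limsup_k\omega(x_k)\le\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves a).

Part c) follows from (3) and the Borel–Cantelli lemma. ∎

## 5 Sample size analysis

We now consider arbitrary rules, whether or not they use additional sampling. Random and bounded sample sizes are treated separately.

### 5.1 Random sample sizes

Fix any budget, an admissible rule and a unit vector $v$. Consider the random array

$$g^1_j=X_jv,\qquad g^i_j=v\quad(i\ge2),$$

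where $X_1,\dots,X_N$ are independent signs with mean $t\in[-1,1]$. Denote their average by $\bar X$, and define

$$h(t)=-\mathbb E_t\langle v,V\rangle=\mathbb E_t\,r^2(g).$$

If $\bar X<0$, the first two gradients point in opposite directions, and the rate $r^2(g)$ of the second objective vanishes by Lemma 1. Hence (6) gives

$$|h(t)|\le e^{-Nt^2/2}\qquad\text{for } t<0.\tag{10}$$

We show that a light tail carries this smallness over to positive $t$.

**Lemma 4.** For each $l\ge1$ there is a polynomial $h_l$ such that $|h-h_l|\le e^{-l}$ on $[-1,1]$ and

$$|h_l(z)|\le\exp\Big(\frac{b_l|z-t|^2}{2(1-t^2)}\Big)\qquad\text{for all } z\in\mathbb C,\ t\in(-1,1).$$

*Proof.* Put $h_l(t)=-\mathbb E_t[\langle v,V\rangle\mathbf 1_{\{B\le b_l\}}]$. The first claim follows from (3).

Whichever new index of the first objective the rule chooses, it sees a fresh sign with mean $t$. We may therefore supply these signs from an i.i.d. sequence $\xi_1,\xi_2,\dots$. The variable $\langle v,V\rangle\mathbf 1_{\{B\le b_l\}}$ depends only on $\xi=(\xi_1,\dots,\xi_{b_l})$ and on the internal randomness. Averaging out the latter gives

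$$h_l(t)=\sum_{\xi\in\{-1,1\}^{b_l}}c(\xi)\prod_{\nu=1}^{b_l}\frac{1+t\xi_\nu}2,$$

where $c$ does not depend on $t$ and $\mathbb E_t\,c(\xi)^2\le1$. This is a polynomial in $t$. For complex $z$, the Cauchy–Schwarz inequality yields

$$|h_l(z)|=\Big|\mathbb E_t\Big[c(\xi)\prod_\nu\frac{1+z\xi_\nu}{1+t\xi_\nu}\Big]\Big|\le\Big(\mathbb E_t\Big|\frac{1+z\xi_1}{1+t\xi_1}\Big|^2\Big)^{b_l/2}=\Big(1+\frac{|z-t|^2}{1-t^2}\Big)^{b_l/2}.$$

The second claim follows from $1+u\le e^u$. ∎

**Lemma 5.** Let $0<\kappa\le1$, $0<\eta\le1/4$, $l\ge3$ and $|t|\le1-\kappa$. If $|h|\le2e^{-l}$ on $[-1,t]$, then

$$|h|\le4e^{-(1-\eta)l}\le2e^{-l/2}\qquad\text{on }\big[-1,\ t+\kappa\eta^2s_l/20\big].$$

*Proof.* Put $\rho=\kappa s_l/4$ and $J(\zeta)=t-\rho+\frac\rho2(\zeta+\zeta^{-1})$. The function $h_l\circ J$ is holomorphic on $\mathbb C\setminus\{0\}$.

The map $J$ sends the unit circle onto $[t-2\rho,t]\subseteq[-1,t]$. Hence $|h_l\circ J|\le3e^{-l}$ on that circle.

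On the circle $|\zeta|=4$ we have $|J(\zeta)-t|\le4\rho=\kappa s_l$. Since $1-t^2\ge\kappa$ and $b_ls_l^2\le l$, Lemma 4 gives $|h_l\circ J|\le e^l$ there.

By Hadamard's three circles theorem, for $0\le\theta\le\eta/2$,

$$|h_l(J(4^\theta))|\le(3e^{-l})^{1-\theta}e^{\theta l}\le3e^{-(1-\eta)l}.$$

The points $J(4^\theta)=t+\rho(\cosh(\theta\log4)-1)$ cover $[t,t+\rho\eta^2/5]$, because $(\log2)^2/2>1/5$. This interval lies in $[-1,1]$. Adding the approximation error $e^{-l}$ proves the first inequality. The second holds because $4e^{-l/4}\le2$ for $l\ge3$. ∎

**Theorem 3.** Let $0<w<1$ and $0<\eta\le1/4$. Suppose that integers $m\ge1$ and $K\ge0$ satisfy

$$w<\frac{\eta^2(1-w)^2}{60}\sum_{a=0}^Ks_{2^am}\qquad\text{and}\qquad N\ge\frac{2^{K+1}m}{w^2(1-w)^2}.$$

Then $\Psi_N(w)\le8e^{-(1-\eta)m}$.

*Proof.* For $m\le2$ the bound exceeds one, so let $m\ge3$. Fix an admissible rule. Put $\kappa=(1-w)^2$ and $t^*=1-\kappa=w+w(1-w)$.

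By (10) and the condition on $N$, we have $|h|\le\exp(-2^Km)$ on $[-1,-w]$. Starting from $t=-w$, apply Lemma 5 successively with $l=2^Km,2^{K-1}m,\dots,m$. After each application, replace $t$ by the smaller of the new endpoint and $t^*$. The conclusion for $l$ supplies the hypothesis for $l/2$. The available advances add up to

$$\frac{\kappa\eta^2}{20}\sum_{a=0}^Ks_{2^am}>3w>t^*+w.$$

Thus $t^*$ is reached, and $|h(t^*)|\le4e^{-(1-\eta)m}$.

Now suppose that $\gamma\geq 0$ and that the rule satisfies $\min_ir^i\ge\gamma\omega$ whenever $\omega\ge w$. If $\bar X\ge w$, then $\omega(g)=\bar X$ and $r^1(g)=\bar X\,r^2(g)$, so $r^2(g)\ge\gamma$. In all other cases $r^2(g)\ge0$. By (6) and the condition on $N$,

$$h(t^*)\ge\gamma\,P_{t^*}(\bar X\ge w)\ge\gamma\big(1-e^{-Nw^2(1-w)^2/2}\big)\ge\gamma/2.$$

Comparing the two bounds on $h(t^*)$ proves the claim. ∎

Combining Theorems 1 and 3 gives the main result.

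**Corollary 1.** For every budget, every $m\ge1$, $0<w<1$ and $0<\eta\le1/4$,

$$\Psi(w)\ge\tfrac1{16}e^{-m}\qquad\text{if }\ w\ge18\sqrt{\log(2q)}\,S(m),$$

$$\Psi(w)\le8e^{-(1-\eta)m}\qquad\text{if }\ w<\tfrac1{60}\eta^2(1-w)^2S(m).$$

In particular, if $\sum_m(mb_m)^{-1/2}$ converges, then $\Psi(w)>0$ for all $w\in(0,1)$, and ARMOP achieves this for all $w$ at once. If the series diverges, then $\Psi(w)=0$ for all $w\in(0,1)$.

*Proof.* The first bound is Theorem 1, since its hypothesis implies (5). For the second, choose $K$ and then $N$ large enough in Theorem 3. Finally, $\inf_mS(m)=0$ if (5) holds, and $S(m)=\infty$ for all $m$ otherwise. ∎

The table lists the consequences for standard tails. Its last column is obtained by solving $S(m)\asymp w$ for $m$, and by letting $\eta\to0$ in the first row. Implied constants depend on $q$, $\alpha$ and $\beta$.

| $b_m$, rounded up | Approximate tail | $S(m)$ | Optimal gain as $w\to0$ |
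|---|---|---|---|
| $e^{m/\alpha}$, $\alpha>0$ | $b^{-\alpha}$ | $e^{-m/(2\alpha)+o(m)}$ | $\Psi=w^{2\alpha+o(1)}$ |
| $m^{1/\alpha}$, $0<\alpha<1$ | $\exp(-b^\alpha)$ | $\asymp m^{-(1-\alpha)/(2\alpha)}$ | $\log(1/\Psi)\asymp w^{-2\alpha/(1-\alpha)}$ |
| $m\log^\beta(m+1)$, $\beta>2$ | $\exp(-b/\log^\beta b)$ | $\asymp(\log m)^{1-\beta/2}$ | $\log\log(1/\Psi)\asymp w^{-2/(\beta-2)}$ |
| $m\log^\beta(m+1)$, $0\le\beta\le2$ | $\exp(-b/\log^\beta b)$ | $\infty$ | $\Psi=0$ |

**Remark 1.** For exponential tails, $b_m=Cm$, the numbers $s_l$ are constant. In Theorem 3 we can then fix $K$ and take $m$ proportional to $N$. This gives $\Psi_N(w)\le e^{-cN}$ for large $N$, with $c=c(C,w)>0$. Up to the value of $c$, no rule improves on reading the full sample with probability $e^{-N}$ and otherwise doing nothing.

**Remark 2.** Criterion (5) is unchanged if $\|V\|\le1$ is relaxed to $\mathbb E\|V\|^2\le1$. In Lemma 4, truncate at $B\le b_{2l}$. The error is still at most $e^{-l}$, by the Cauchy–Schwarz inequality. The rest of the argument applies with the budget $(b_{2l})$, which satisfies (5) exactly when $(b_l)$ does.

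### 5.2 Bounded sample sizes

In the mini-batch scenario of [1], some objectives are never read in full. We now impose this restriction on a rule. Here $V$ is only required to be integrable.

**Lemma 6.** Suppose that a rule reads at most $b$ distinct entries of objective $i_0$. Fix an array $g$ and vectors $\tilde g_1,\dots,\tilde g_N$. Let $Q(\sigma)$ be the expected output when $g^{i_0}_j$ is replaced by $\tilde g_j$ on a uniformly random set of $\sigma$ indices. Then $Q$ agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $b$.

*Proof.* Let $y\in\{0,1\}^N$ indicate the replaced entries. For fixed internal randomness the rule is a decision tree. The indicator of each leaf is a product of at most $b$ factors $y_j$ or $1-y_j$. So the output is a multilinear polynomial of degree at most $b$ in $y$, and the same holds for its expectation. A monomial of degree $a$ has average $\binom\sigma a/\binom Na$ over the sets of size $\sigma$. ∎

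**Theorem 4.** Consider rules that are conflict-free on all arrays.

a) If a rule never reads all $N$ entries of objective $i_0$, then $r^1(g)=\dots=r^q(g)=0$ whenever $g^{i_0}\in\operatorname{span}\{g^i:i\ne i_0\}$.

b) For every nonempty $M\subseteq\{1,\dots,q\}$ there is a rule that draws two entries of each objective in $M$, reads the other objectives in full, and descends whenever
$$\omega(g)>0\qquad\text{and}\qquad g^{i}\notin\operatorname{span}\{g^{i'}:i'\ne i\}\quad\text{for all } i\in M.\tag{11}$$

c) If a rule reads at most one entry of objective $i_0$, then $r^i\equiv0$ for all $i\ne i_0$.

Thus (11) describes exactly where descent is possible when the objectives in $M$ are subsampled. The answer is the same for every bound on their sample sizes from $2$ to $N-1$.

*Proof.* a) Write $g^{i_0}=\sum_{i\ne i_0}c_ig^i$ and choose $A>\max_i|c_i|$. Apply Lemma 6 with

$$\tilde g_j=g^{i_0}_j-NA\sum_{i\ne i_0}g^i.$$

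After any $\sigma\ge1$ replacements, the mean of objective $i_0$ is $\sum_{i\ne i_0}(c_i-\sigma A)g^i$, and all these coefficients are negative. By Lemma 1, $\langle g^i,Q(\sigma)\rangle=0$ for $i\ne i_0$ and $\sigma=1,\dots,N$. The degree is at most $N-1$, so the equality also holds at $\sigma=0$. Hence $r^i(g)=0$ for $i\ne i_0$, and $r^{i_0}(g)=\sum_{i\ne i_0} c_ir^i(g)=0$.

b) Let $F$ be the complement of $M$. Let $\Pi$ be the orthogonal projector onto $\{g^i:i\in F\}^\perp$, and let $u$ be the point of least norm in $\operatorname{conv}\{g^i:i\in F\}$. If $F$ is empty, take $\Pi=I$ and $u=0$. Both are known to the rule, and $\langle g^i,u\rangle\ge\|u\|^2$ for $i\in F$.

For $i\in M$, draw uniform entries $X^i$ and $Y^i$ of objective $i$, all independently. Collect them as the columns of matrices $X$ and $Y$, and return

$$V=-\det(Y^T\Pi X)\,u-\Pi X\operatorname{adj}(Y^T\Pi X)\,(\mathbf 1-Y^Tu),$$

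where $\operatorname{adj}$ denotes the adjugate. For every $z\in\mathbb R^n$,

$$-\langle z,V\rangle=\det\begin{pmatrix}Y^T\Pi X&Y^Tu-\mathbf 1\\ z^T\Pi X&z^Tu\end{pmatrix}.$$

Each $X^i$ enters one column only, and each $Y^i$ one row only. The determinant is therefore affine in each of these independent vectors. Its expectation is obtained by setting $X=Y=G$, where $G$ has columns $g^i$, $i\in M$.

Put $\Gamma=\det(G^T\Pi G)\ge0$ and take $z=g^i$. If $i\in F$, then $z^T\Pi=0$, so $r^i=\Gamma\langle g^i,u\rangle\ge\Gamma\|u\|^2$. If $i\in M$, subtracting the row of objective $i$ from the last row leaves $(0,\dots,0,1)$, so $r^i=\Gamma$. Hence the rule is conflict-free.

The span condition in (11) says that $\Pi G$ has independent columns, that is, $\Gamma>0$. If $F\ne\emptyset$, then $\omega(g)>0$ implies $u\ne0$. So the rule descends under (11).

c) Fix $i\ne i_0$ and all entries outside objective $i_0$. Write $y_j=g^{i_0}_j$. Which entry is read, if any, does not depend on $y$. Hence $r^i=\sum_j\varphi_j(y_j)$ for some real functions $\varphi_j$.

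This sum is nonnegative, and by Lemma 1 it vanishes whenever $\sum_jy_j=-Ng^i$. Any value of a single $y_j$ can be completed to such a tuple. The sum is minimal at that tuple, so the chosen value minimizes $\varphi_j$. Thus each $\varphi_j$ is constant, and $r^i\equiv0$. ∎

The proof of a) uses very large gradients. A bound on the gradients helps only once at least half of the data is read.

**Theorem 5.** Let $0<w\le1$ and $b\in\{1,\dots,N\}$. Consider rules that are conflict-free on $\mathcal G$.

a) If $b<N/(1+w)$ and the rule reads at most $b$ entries of objective $i_0$, then all $r^i$ vanish at the array whose entries all equal $wv$, where $\|v\|=1$. This array has $\omega=w$.

b) If $b>N/(1+w)$, some rule reads $b$ entries of each objective and descends whenever $\omega\ge w$.

*Proof.* a) Apply Lemma 6 with $\tilde g_j=-v$. For $\sigma=N-b,\dots,N$ we have $w(N-\sigma)-\sigma\le(1+w)b-N<0$. By Lemma 1, $\langle v,Q(\sigma)\rangle$ vanishes at these $b+1$ points. Hence it vanishes at $\sigma=0$.

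b) Independently for each objective, draw a uniform subset of $b$ indices. Let $\hat\omega$ be the approximate marginal value and $d$ a corresponding direction. Return $d$ if $b\hat\omega>N-b$, and $0$ otherwise. A returned direction satisfies

$$-N\langle g^i,d\rangle\ge b\hat\omega-(N-b)>0\qquad\text{for all } i.$$

Suppose that $\omega\ge w$, and let $d^*$ solve (2). With positive probability, each subset consists of $b$ entries with the largest slopes along $d^*$. Then $b\hat\omega\ge bw>N-b$, and a direction is returned. ∎

## 6 Conclusion

An additional sample can be made exactly right on average, provided that it may reverse a step. Large samples cannot then be eliminated, but they can be almost exponentially rare, and the series (5) marks the exact boundary. Very light tails come at the price of very slow descent, and Corollary 1 shows that every rule must pay it. If the full sample is forbidden and no gradient bound is known, two samples per objective already give descent wherever any rule can.

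The lower bounds concern steps computed without information carried over from earlier iterations, so they do not restrict methods that store past gradients. The results are theoretical, and we make no claim about numerical performance. The sharp constants in the second and third rows of the table remain open.
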